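\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\ftl}{\ensuremath{\mathcal{L}_{\text{FTL}}}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\objs}{\mathcal{O}}
\newcommand{\traces}{\mathsf{T}}

\title{A Short Proof that Learning Classifiers\\ for PDDL Planning is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a First-Order Temporal Logic (FTL) formula that classifies traces of PDDL planning tasks, under bounds on its numbers of operators and quantifiers. Lequen showed that this problem is NP-hard. His proof, like the known proofs for Linear Temporal Logic, relies on an induction over candidate formulas. We give a reduction from Vertex Cover that needs no such step: its domain has no predicate, every candidate is a quantifier prefix followed by $\top$, and each direction of the proof takes a few lines. The reduction uses types that have no object in some instances. A second, independent reduction shows that the problem also stays NP-hard with one type, two objects and no logical operator.
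\end{abstract}

\section{Introduction}

The behaviour of a planning agent can be described by a logical formula that holds on the traces of this agent and fails on those of others. Lequen~\cite{lequen} proposed to learn such formulas in a typed First-Order Temporal Logic (FTL), so that they carry over between instances of a PDDL domain. He proved that the associated decision problem is NP-hard, which motivates solving it with a MaxSAT solver.

His proof is a reduction from Set Cover. Each set receives its own type, the bound on quantifiers limits the size of the cover, and a predicate records which elements belong to which sets. The delicate direction is to show that a formula whose types miss an element cannot separate the trace of this element from a mock trace. This is done by structural induction on the formula, the details being left to supplementary material.

The simplest other argument we know comes from Linear Temporal Logic (LTL). Mascle, Fijalkow and Lagarde~\cite[Theorem~2]{mascle} reduce Hitting Set to LTL learning, and Bordais, Neider and Roy~\cite{bordais} adapt the reduction to states that are sets of propositions. The argument can be repeated for FTL, with nullary predicates and no quantifier. It rests on two facts about arbitrary formulas. First, a count of the leaves of the syntax tree bounds the number of propositions that occur. Second, an induction over subformulas shows that these propositions must hit every set. For first-order logic, Koenig et al.~\cite{koenig} show by a reduction from SAT that separating structures with boundedly many quantifiers is NP-hard.

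In this paper, we prove Lequen's result, for the problem exactly as he defines it, without counting leaves and without any induction over operators. Our observation is that a typed quantifier already tests something, namely whether its type has an object. A graph can thus be encoded in the sets of objects of the examples alone. The predicate and the fluents disappear, and no quantifier-free formula is left to analyse. Two ingredients are borrowed. Using one type per selectable item, with the quantifier bound as the budget, is Lequen's idea. The shape of our sample, with one positive example and one negative example per constraint, is that of the classical covering reduction for shortest conjunctions~\cite{haussler}.

Section~\ref{sec:background} recalls the planning model and the logic. Section~\ref{sec:problem} states the learning problem and contains the whole hardness proof. Section~\ref{sec:inhabited} is a complement, on the restriction where every type must have an object.

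\section{Background}
\label{sec:background}

The notions of this section are those of~\cite{lequen}.

\subsection{Planning with PDDL}

\begin{definition}[Domain]
A \emph{domain} consists of a tree $\mathcal{T}$ of \emph{types}, a set of predicates, and a set of action schemas. Each predicate has an arity and one type per argument. The \emph{subtypes} of a type are itself and its descendants.
\end{definition}

\begin{definition}[Type hierarchy]
A \emph{type hierarchy} on a set $\objs$ of objects is a family of subsets of $\objs$, called \emph{classes}, one of which is $\objs$. Each class is labelled by a type, so that inclusion of classes corresponds to the subtype relation, and disjointness to incomparability. The type of an object is the label of the smallest class containing it.
\end{definition}

A \emph{fluent} is a predicate applied to objects of the prescribed types, and sets of fluents are called \emph{states}. An \emph{instance} $\inst$ specifies a set of objects, a type hierarchy on it, an initial state and a goal. A \emph{trace} is the sequence of states visited by a plan. Our reductions only use the empty plan, whose trace consists of the initial state alone. An \emph{instantiated trace}, or \emph{example}, is a pair $\langle t,\inst\rangle$ where $t$ is a trace over the objects of $\inst$.

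We call a type \emph{inhabited} in an instance if some object of the instance has this type. Types belong to the domain and objects to the instance, and a type need not be inhabited: a transport domain may declare trucks and planes, while one of its instances only has trucks.

\subsection{First-Order Temporal Logic (FTL)}

\paragraph{Syntax}
A formula of \ftl{} has the form
\[
  Q_1x_1\in\tau_1.\;\cdots\;Q_jx_j\in\tau_j.\;\varphi
\]
where $j\geq 0$, each $Q_i$ is $\forall$ or $\exists$, and each $\tau_i$ is a type. The \emph{matrix} $\varphi$ is built from $\top$ and from atoms $p(z_1,\ldots,z_m)$, whose arguments are quantified variables, by means of \emph{logical operators}. These are $\neg$, $\wedge$, $\vee$, $\Rightarrow$, the modalities $\mathsf{U}$, $\bigcirc$, $\lozenge$, $\square$, and the past versions of the last three.

\paragraph{Semantics}
On an example $\langle t,\inst\rangle$, the quantifier $Qx\in\tau$ ranges over the objects of $\inst$ of type $\tau$. An assignment of objects to the variables is called an \emph{environment}. Given an environment, the matrix is evaluated at the first state of $t$, as in LTL on finite traces. In particular, $\top$ always holds, and an atom holds in a state iff its grounding belongs to that state. A formula \emph{accepts} the examples on which it is true, and \emph{rejects} the others.

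\section{The \ftl{} learning problem}
\label{sec:problem}

\subsection{Problem definition}

\begin{problem}[\ftl{} learning, decision version]\leavevmode\\
\textbf{Input:} A domain, a set $\traces$ of examples, a score function $\sigma:\traces\to\mathbb{R}$, bounds $r,q\in\mathbb{N}$, and a threshold $\ell$.\\
\textbf{Output:} Yes iff, for some formula of \ftl{} with at most $r$ logical operators and at most $q$ quantifiers, the scores of the accepted examples sum to at least $\ell$.
\end{problem}

A formula that respects both bounds is called a \emph{candidate}, and the sum above is its \emph{score}.

\subsection{Complexity}

\begin{proposition}[Lequen~\cite{lequen}]
\label{prop:main}
The decision version of \ftl{} learning is NP-hard.
\end{proposition}

We reduce from the following problem, which is NP-hard~\cite{karp}. Edges are seen as sets of two vertices.

\begin{problem}[Vertex Cover]\leavevmode\\
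\textbf{Input:} A graph $(V,E)$ and $k\in\mathbb{N}$.\\
\textbf{Output:} Yes iff some set of at most $k$ vertices meets every edge.
\end{problem}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Given $(V,E)$ and $k$, take the domain with no predicate and no action whose type tree is a root with the vertices of $V$ as children. For $S\subseteq V$, let $X_S$ be the example that has no object of the types in $S$, and one object of every other type, the root included.\footnote{Its classes are the set of all objects, labelled by the root, and one singleton labelled $v$ for each $v\in V\setminus S$.} Its initial state and goal are empty, and its trace is $\langle\varnothing\rangle$. The sample consists of $X_\varnothing$, with score $1$, and of $X_S$ for each edge $S\in E$, with score $-1$. We set $r=0$, $q=k$ and $\ell=1$. This takes polynomial time.

Since there is no predicate and $r=0$, the candidates are the formulas
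\begin{equation}
\label{eq:candidate}
  Q_1x_1\in\tau_1.\;\cdots\;Q_jx_j\in\tau_j.\;\top \qquad (j\leq k).
\end{equation}
A candidate reaches the threshold iff it accepts $X_\varnothing$ and rejects $X_S$ for every edge $S$.

Suppose that $\{v_1,\ldots,v_j\}$ is a vertex cover, with $j\leq k$. The candidate $\exists x_1\in v_1.\cdots\exists x_j\in v_j.\,\top$ states that every $v_i$ is inhabited. It thus accepts $X_\varnothing$, and rejects $X_S$ for every edge $S$, since $S$ contains some $v_i$.

Conversely, formula~\eqref{eq:candidate} is true whenever all the $\tau_i$ are inhabited. So if it rejects $X_S$, then some $\tau_i$ belongs to $S$. If it reaches the threshold, this holds for every edge $S$, and the vertices among $\tau_1,\ldots,\tau_j$ form a vertex cover of size at most $k$.
\end{proof}

As in~\cite{lequen}, all scores are $\pm1$ and the threshold asks for a perfect classifier. The formula built from a cover is existential, so the proof also applies to the prefixes $\forall^*\exists^*$ that are searched by the algorithm of~\cite{lequen}. We never used that edges have two elements, so one may equally start from Hitting Set, the dual form of Set Cover.

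The choice $r=0$ is only a convenience, as the same reduction is correct for every $r$. Indeed, a matrix has no atom and all examples have the same trace, so its truth value depends neither on the example nor on the environment. All types are inhabited in $X_\varnothing$, so accepting $X_\varnothing$ forces this value to be true. The matrix can then be replaced by $\top$.

\section{Instances with inhabited types}
\label{sec:inhabited}

In the reduction of~\cite{lequen}, all examples share their objects, every type is inhabited, and only one example is negative. Proposition~\ref{prop:main} does not require this. We show that these conditions can nonetheless be met, still with no logical operator, by using one predicate of large arity.

\begin{proposition}
\label{prop:untyped}
The decision version of \ftl{} learning is NP-hard even with $r=0$, one type, one predicate, one negative example, and the same two objects in all examples.
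\end{proposition}

\begin{proof}
Let $(V,E)$ and $k$ be given, with $V=\{1,\ldots,n\}$. The objects are $a$ and $b$, there is no action, and the predicate $p$ has argument positions $0,\ldots,n$. For $v\in V$, let $f_v$ be the fluent with $b$ at position $v$ and $a$ elsewhere. For $S\subseteq V$, let $Y_S$ be the example whose initial state, goal and only state are $\{f_v\mid v\in S\}$. The sample consists of $Y_\varnothing$, with score $-1$, and of $Y_S$ for each edge $S$, with score $1$. We set $r=0$, $q=k+1$ and $\ell=|E|$. This takes polynomial time, and a candidate reaches the threshold iff it rejects $Y_\varnothing$ and accepts $Y_S$ for every edge $S$.

Suppose that $C$ is a vertex cover with $|C|\leq k$. Form the atom that has its own variable $x_v$ at each position $v\in C$, and $x_0$ at all other positions. Its existential closure is a candidate, and rejects $Y_\varnothing$. Given an edge $S$, choose $v\in S\cap C$. Assigning $b$ to $x_v$ and $a$ to the other variables yields $f_v$, so $Y_S$ is accepted.

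Conversely, consider a candidate that reaches the threshold. It rejects $Y_\varnothing$, so its matrix is not $\top$, and is thus an atom $p(z_0,\ldots,z_n)$. Let $C$ be the set of $v\in V$ such that the variable $z_v$ occurs at no other position. These variables differ from each other and from $z_0$, so $|C|\leq k$. For every edge $S$, the candidate accepts $Y_S$ and the type is inhabited, so some environment grounds the atom to a fluent $f_v$ with $v\in S$. As $b$ occurs only at position $v$ of $f_v$, we have $v\in C$. Hence $C$ is a vertex cover.
\end{proof}

Our first reduction uses uninhabited types, and the second uses unbounded arity. Unless $\mathrm{P}=\mathrm{NP}$, a reduction with constant $r$ cannot avoid both.

\begin{proposition}
Fix $r$ and a bound $d$ on the arity of predicates. If every type is inhabited in every example, then \ftl{} learning with rational scores and threshold is decidable in polynomial time.
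\end{proposition}

\begin{proof}
A matrix has at most $r+1$ atoms, hence at most $c=(r+1)d$ variables. As types are inhabited, a quantifier that binds no occurrence of a variable can be deleted without changing the score. It is thus enough to try the candidates with at most $c$ quantifiers, over a fixed set of $c$ variables. They have a bounded number of symbols, so there are polynomially many. Each is evaluated on an example with objects $\objs$ by evaluating its matrix in at most $|\objs|^c$ environments.
\end{proof}

\section{Conclusion}

We have shown that the NP-hardness of \ftl{} learning follows from the choice of the types to quantify on, before any predicate or operator comes into play. When there is only one type, the choice of the arguments of a single atom is NP-hard as well. These arguments do not address the question, raised in~\cite{lequen}, of whether the general problem is PSPACE-hard.

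\end{document}
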